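# How Many Days Can Be Tested for Jumps? A Critical Box–Cox Exponent for False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jump days can be identified by computing a Box–Cox transformed bipower statistic from the $M$ returns of each of $m$ days and passing the normal p-values to the Benjamini–Hochberg procedure. This paper asks which exponents $\rho$ keep the false discovery rate (FDR) under control as $M\to\infty$, however large $m$ is. Prices are observed without noise, and drift, volatility and jumps are independent of the Brownian motion. If volatility is constant within each day and the drift is bounded relative to it, control holds uniformly in $m$ exactly when $\rho\le\rho^*=-1.8366\ldots$, an explicit rational function of $\pi$. For every larger exponent, including those of the log, ratio and $\rho=-1.5$ statistics, the worst-case FDR tends to one once $\log m/M^{1/3}\to\infty$. For a non-constant Lipschitz intraday pattern, I find the lower critical exponent that governs the range $\log m=o(M)$. Above either critical value, I obtain the exact limit of the worst-case FDR. An exponent that diverges to $-\infty$ gives control uniformly in $m$ under a regularity condition on stochastic volatility.

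**KEYWORDS:** False discovery rate; Bipower variation; Box–Cox transformation; Moderate and large deviations.

**JEL Codes:** C12, C14, C58.

## 1 Introduction

The test of Barndorff-Nielsen and Shephard (2006), henceforth BNS, detects price jumps by comparing a day's realized variance with its bipower variation. It is usually repeated over many days. Yen (2012, Chapter 3) therefore combines it with the procedure of Benjamini and Hochberg (1995), henceforth BH, to control the false discovery rate.

Yen compares three versions of the statistic: the log version, the ratio version of Huang and Tauchen (2005), and a Box–Cox version. They form one family, with exponents $\rho=0$, $-1$ and $-1.5$, and have the same normal limit. Yet they behave differently in simulations with 1,000 days. At a nominal level of 0.05 the realized FDR reaches 0.276 in the worst case, and $\rho=-1.5$ comes closest to the target. The accompanying theorems cannot explain this, since they rest on high-level conditions that do not involve $\rho$.

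This suggests a question. Does lowering the exponent only postpone a breakdown, or is there an exponent at which the number of days stops mattering?

I show that such an exponent exists. In a model without leverage or noise, with bounded standardized drift and with volatility constant within each day, the FDR is asymptotically controlled uniformly in $m$ if and only if

$$
\rho\le\rho^*=-1-\frac{4(96\pi-288-\pi^2)}{3(\pi^2+4\pi-20)^2}=-1.8366\ldots
$$

All three statistics above lie on the wrong side of $\rho^*$. A non-constant intraday pattern lowers the critical value for the range $\log m=o(M)$ to below $-2.13$, and no fixed exponent serves all patterns.

The closest work on the transformation is Gonçalves and Meddahi (2011), who choose a Box–Cox exponent to remove the skewness of studentized realized volatility. The idea of offsetting skewness in this way is taken from them. Dovonon et al. (2019) study second-order properties of bootstrap jump tests at a fixed level. The BH procedure, however, needs relative accuracy at levels as small as $1/m$. Djellout et al. (2016) prove a moderate deviation principle for bipower variation, but on a logarithmic scale that does not separate the exponents. Bajgrowicz et al. (2016) use thresholding and FDR methods to remove spurious jump detections.

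For t-tests, Fan et al. (2007) identify the restriction $\log m=o(M^{1/3})$, and Liu and Shao (2014) prove an FDR phase transition there. Part (ii) of Theorem 2 is the counterpart for jump tests. Theorem 1 is of a different kind, because it places no restriction on $m$. It requires a comparison with the normal tail over the entire large deviation range, which I obtain from two explicit traces of a transfer operator.

Section 2 describes the procedure, Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Section 5.

## 2 The Methodology

### 2.1 The Box–Cox Family of BNS Statistics

The log price satisfies

$$
d\log P(t)=\mu(t)\,dt+\sigma(t)\,dW(t)+dJ(t),
$$

where $W$ is a Brownian motion, $\sigma>0$, and the pure jump process $J$ has finitely many jumps each day. Let $r_1,\dots,r_M$ be the equally spaced returns of one day, and let $\varepsilon$ be standard normal. Define

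$$
RV=\sum_{j=1}^M r_j^2,\qquad BV=\frac{\pi}{2}\frac{M}{M-1}\sum_{j=1}^{M-1}|r_jr_{j+1}|,
$$

$$
TP=\frac{M^2}{(M-2)(E|\varepsilon|^{4/3})^3}\sum_{j=1}^{M-2}|r_jr_{j+1}r_{j+2}|^{4/3}.
$$

With $g_\rho(y)=(y^\rho-1)/\rho$ and $g_0=\log$, the feasible statistic is

$$
Z_\rho=\frac{\sqrt M\,g_\rho(RV/BV)}{\sqrt{A\max(1,TP/BV^2)}},\qquad A=\frac{\pi^2}{4}+\pi-5 .
$$

It is scale invariant and nondecreasing in $\rho$. For $\rho<0$ it is less than $\sqrt{M/A}/|\rho|$.

### 2.2 The BH Procedure

Write $\bar\Phi$ for the standard normal upper tail. Day $i$ receives the p-value $p_i=\bar\Phi(Z_{\rho,i})$. Fix $\gamma\in(0,1/2)$ and put $x_0=\bar\Phi^{-1}(\gamma)>0$.

Let $R$ be the largest $k$ for which at least $k$ p-values are at most $\gamma k/m$. The procedure declares a jump on the days with the $R$ smallest p-values. If $V$ of these days have no jump, then $\mathrm{FDR}=E[V/\max(R,1)]$.

## 3 Controlling the FDR over Many Days

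### 3.1 Basic Settings

The first condition is assumed throughout. It excludes leverage, as does the main simulation design of Yen (2012).

**Condition 1.** The triple $(\mu,\sigma,J)$ is independent of $W$.

Given this triple, the days are independent. Up to a scale factor, the continuous parts of one day's returns are

$$
\sigma_j(\varepsilon_j+\delta_j)/\sqrt M,\qquad \frac1M\sum_j\sigma_j^2=1,
$$

where the $\varepsilon_j$ are independent standard normals and $\sigma_j,\delta_j$ are constants. Put

$$
s_k=\frac1M\sum_j\sigma_j^{2k},\qquad H=s_3/s_2^2 .
$$

**Definition 1.** A day is *$\Lambda$-regular* if

$$
\max_j\sigma_j^2\le\Lambda,\qquad \sum_j(\sigma_{j+1}-\sigma_j)^2\le\Lambda,\qquad \max_j\delta_j^2\le\Lambda/M .
$$

It is *flat* if all $\sigma_j=1$. A $\Lambda$-regular day has $1\le s_2\le\Lambda$ and $1\le H\le\Lambda$.

**Condition 2.** For $t\in(0,1]$, $\sigma^2(i-1+t)=\zeta_if(t)$. The levels $\zeta_i>0$ are arbitrary, and $f$ is a fixed positive Lipschitz function on $[0,1]$ with $\int f=1$. Also $|\mu|\le L\sigma$ for a fixed $L$.

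**Condition 3.** For a fixed $\Lambda$, each day is $\Lambda$-regular with probability at least $1-\Lambda e^{-M/\Lambda}$.

Under Condition 2, every day is $\Lambda$-regular for some $\Lambda$ depending on $f$ and $L$. In that case, let $\mathrm{FDR}^*(M,m)$ be the supremum of the FDR over daily levels, drifts and jumps.

Besides $A\approx0.608994$, two constants are needed:

$$
\kappa=24\pi-72-\frac{\pi^2}{4}\approx0.930823,\qquad \tau=2\chi^2+2\chi-8\approx1.398934,
$$

where $\chi=\sqrt\pi\,\Gamma(5/3)/\Gamma(7/6)$. Put

$$
\rho^*=-1-\frac{\kappa}{3A^2},\qquad c_*=\frac{\tau}{A}+\frac{\kappa}{3A^2}\approx3.1337 .
$$

The critical exponent of a pattern is

$$
\rho^*(f)=\begin{cases}\rho^*&\text{if } f\equiv1,\\ 1-c_*\int f^3\big/\big(\int f^2\big)^2&\text{otherwise.}\end{cases}
$$

### 3.2 Main Results

**Theorem 1.** *Suppose Conditions 1 and 2 hold with $f\equiv1$, and fix $\rho$. Then*

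$$
\lim_{M\to\infty}\ \sup_{m\ge1}\ \mathrm{FDR}^*(M,m)=\begin{cases}\gamma&\text{if }\rho\le\rho^*,\\ 1&\text{if }\rho>\rho^*.\end{cases}
$$

**Theorem 2.** *Suppose Conditions 1 and 2 hold. Fix $\rho$ and let $M,m\to\infty$.*

*(i) If $\rho<\rho^*(f)$ and $\log m=o(M)$, then $\limsup\mathrm{FDR}^*(M,m)\le\gamma$.*

*(ii) If $\rho>\rho^*(f)$ and $\log m/M^{1/3}\to\ell\in[0,\infty]$, then*

$$
\mathrm{FDR}^*(M,m)\to\min\Big\{1,\ \gamma\exp\Big[\big(\rho-\rho^*(f)\big)\sqrt{2A\ell^3\textstyle\int f^2}\,\Big]\Big\}.
$$

*This limit is attained when there are no jumps.*

**Theorem 3.** *Suppose Conditions 1 and 3 hold. There is a finite $\rho_\Lambda$ such that, for any exponents satisfying $\rho_M\le\rho_\Lambda$ for large $M$,*

$$
\limsup_{M\to\infty}\ \sup_{m\ge1}\ \mathrm{FDR}\le\gamma .
$$

*A sequence $\rho_M$ gives this bound in all models satisfying Conditions 1 and 3, for all $\Lambda$, if and only if $\rho_M\to-\infty$.*

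The theorems follow from two results about a single day. For $x>0$ define

$$
d=x\sqrt{\frac{As_2}{M}},\qquad \omega=\min\Big\{\frac{\tau H}{A},\ \frac{s_2-1+2d}{s_2d}\Big\},\qquad \rho_c=1-\omega-\frac{\kappa H}{3A^2}.
$$

**Proposition 1.** *Fix $\rho$ and $\Lambda$. Along any sequence of jump-free $\Lambda$-regular days with $M\to\infty$ and $x_0\le x=o(\sqrt M)$,*

$$
\log\frac{P(Z_\rho\ge x)}{\bar\Phi(x)}\le(\rho-\rho_c)\frac{x^2d}{2}+o(1+x^2d).\tag{1}
$$

*If $x=O(M^{1/6})$, then (1) holds with equality.*

**Proposition 2.** *Let $\rho\le\rho^*$. Uniformly over flat, jump-free, $\Lambda$-regular days,*

$$
\sup_{x\ge x_0}\frac{P(Z_\rho\ge x)}{\bar\Phi(x)}\le1+o(1).
$$

*If the drift is also zero, then $P(Z_\rho\ge x)\le\sqrt3\,e^{-x^2/2}$ for every $M\ge3$ and $x>0$.*

### 3.3 Discussion of the Results

Three effects appear in $\rho-\rho_c$. The term $\kappa H/(3A^2)$ comes from the positive skewness of $RV-BV$. The term $\omega$ arises because the estimated standard error is too small on the days when $RV-BV$ is large. The curvature of the transformation, $\rho-1$, has to offset both.

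The critical exponent is discontinuous at $f\equiv1$. As a non-constant pattern approaches one uniformly, $\rho^*(f)$ tends to $1-c_*\approx-2.1337$. The cause is the maximum in the denominator. Far in the tail, $TP/BV^2$ falls below one on a flat day, so the maximum binds. With a fixed non-constant pattern it does not bind. The quantity $\omega$ interpolates between these cases.

As an example, take $f(t)=\frac12+6(t-\frac12)^2$, so that volatility at the open and close is twice its midday level. Then $\rho^*(f)\approx-2.61$.

A lower exponent changes the rejection region only slightly. Let $w=x\sqrt{A\max(1,TP/BV^2)/M}$. The event $Z_0\ge x$ is $\log(RV/BV)\ge w$. For $\rho<0$ the cutoff becomes $-\log(1-|\rho|w)/|\rho|$, which is $w(1+o(1))$ when $|\rho|w\to0$. For bounded $TP/BV^2$, all BH cutoffs are thus unchanged to first order if $\rho_M^2(1+\log m)=o(M)$.

Condition 3 allows stochastic volatility. Suppose that $\mu$ is bounded and that $\sigma^2$ is a continuous Itô process with bounded coefficients and values in a compact subset of $(0,\infty)$. Successive interval averages of $\sigma^2$ differ by the integral of a tent function against $d\sigma^2$. These differences are conditionally sub-Gaussian on the scale $M^{-1/2}$. Chernoff's bound, applied separately to the squares with even and odd indices, then gives Condition 3.

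## 4 Conclusion

In the model considered here, the Box–Cox exponent determines whether the number of days limits the validity of the BNS–BH method. With volatility constant within days, $\rho^*$ is the largest exponent for which there is no such limit. The ordering of the three statistics agrees with the simulations of Yen (2012), although I do not claim that the limit in Theorem 2 is numerically accurate at those sample sizes.

For a non-constant pattern, the largest exponent that works uniformly in $m$ lies between $\rho_\Lambda$ and $\rho^*(f)$. I have not determined it. Leverage and microstructure noise are also outside these results.

## 5 Appendix

All probabilities are conditional on $(\mu,\sigma,J)$ unless stated otherwise. Constants may depend on $\Lambda$ and on a fixed $\rho$.

### 5.1 Preliminary Lemmas

The first lemma is the usual leave-one-out bound (see Benjamini and Yekutieli, 2001).

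**Lemma 1.** *Let $C_i=\max_{k\le m}P(p_i\le\gamma k/m)/(\gamma k/m)$. Then $\mathrm{FDR}\le(\gamma/m)\sum C_i$, where the sum is over jump-free days.*

**Proof.** Let $R_i$ be the number of rejections after $p_i$ is replaced by zero. It is independent of $p_i$. Hence

$$
\mathrm{FDR}=\sum_i\sum_k k^{-1}P(p_i\le\gamma k/m)P(R_i=k)\le\frac{\gamma}{m}\sum_iC_i .\qquad\blacksquare
$$

The next lemma is Cramér's theorem for one-dependent sums. The factorization in its proof follows Heinrich (1982).

**Lemma 2.** *Let $Y_1,\dots,Y_M$ be centered, with $Y_j$ a function of $(\varepsilon_j,\varepsilon_{j+1})$ and $Ee^{c|Y_j|}\le C$. Let $S=\sum Y_j$, suppose $b^2=ES^2\ge cM$, and put $\psi(\theta)=\log Ee^{\theta S}$. Then $\psi(\theta)=\theta^2b^2/2+O(M|\theta|^3)$ near zero. For $0\le y=o(\sqrt M)$,*

$$
\begin{aligned}
P(S\ge yb)&=(1+o(1))\,\bar\Phi(y)e^{y^2/2}\inf_{\theta\ge0}e^{\psi(\theta)-\theta yb}\\
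&=(1+o(1))\,\bar\Phi(y)\exp\Big\{\frac{y^3ES^3}{6b^3}+O\Big(\frac{y^4}{M}\Big)\Big\}.
\end{aligned}
$$

**Proof.** For complex $z$ in a small fixed disc, $X_j=e^{zY_j}-1$ has $\|X_j\|_2\le1/6$. Put $\phi_n=E\prod_{j\le n}(1+X_j)$ and $\phi_0=\phi_{-1}=1$. Expanding by the last run of consecutive indices gives

$$
\phi_n=\phi_{n-1}+\sum_{k=1}^nE[X_{n-k+1}\cdots X_n]\,\phi_{n-k-1}.
$$

Cauchy–Schwarz, applied to the odd and even factors, bounds each expectation by $6^{-k}$. By induction, $|\phi_n/\phi_{n-1}-1|\le\sum_k3^{-k}\le1/2$. Thus $\psi$ is analytic and $O(M)$ on the disc, and each of its derivatives is $O(M)$ on a smaller disc.

Choose $\theta$ with $\psi'(\theta)=yb$. It attains the infimum, and $y'=\theta\sqrt{\psi''(\theta)}=y(1+o(1))$. Under the law tilted by $e^{\theta S}$, the standardized sum has characteristic function $\exp\{-s^2/2+O(|s|^3/\sqrt M)\}$ for $|s|\le c'\sqrt M$. By Esseen's smoothing inequality, its distribution function is within $O(M^{-1/2})$ of the normal one. Therefore

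$$
P(S\ge yb)=e^{\psi(\theta)-\theta yb}\big\{\bar\Phi(y')e^{y'^2/2}+O(M^{-1/2})\big\}.
$$

Mills' ratio gives the first equality. Taylor expansion of $\psi$ gives the second. $\blacksquare$

The summands of $TP$ have no exponential moment, so a one-sided bound is also needed.

**Lemma 3.** *Let $Y_j$ be a centered function of $(\varepsilon_j,\varepsilon_{j+1},\varepsilon_{j+2})$, let $S=\sum_{j\le M}Y_j$, and let $0<\theta=\theta_M\to0$. Suppose $\max_jEY_j^6=O(1)$ and $\max_jEe^{k\theta Y_j}=O(1)$ for each fixed $k>0$. Then*

$$
\log Ee^{\theta S}\le\tfrac12\theta^2\operatorname{Var}S+o(M\theta^2).
$$

**Proof.** Cut the indices into alternating blocks of $n\ge2$ and $2$ terms. Write $S=S'+S''$ for the sums over long and short blocks. Each is a sum of independent block totals. Also $\operatorname{Var}S''=O(M/n)$ and $\operatorname{Var}S'=\operatorname{Var}S+O(M/\sqrt n)$.

Apply Hölder's inequality with conjugate exponents $p,q$. On each block use $e^z\le1+z+z^2/2+z_+^3e^z/6$. This yields

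$$
\log Ee^{\theta S}\le\tfrac12\theta^2(p\operatorname{Var}S'+q\operatorname{Var}S'')+O_{n,p}(M\theta^3).
$$

Let $M\to\infty$, then $n\to\infty$, then $p\downarrow1$. $\blacksquare$

**Lemma 4.** *Let $P_0$ denote the law with zero drift, and let $\mathcal E$ be an event determined by the absolute returns of a jump-free $\Lambda$-regular day. For $M^{-1/2}\le\eta\le1$ and large $M$,*

$$
e^{-\eta}P_0(\mathcal E)-Ce^{-cM\eta^2}\le P(\mathcal E)\le e^{\eta}P_0(\mathcal E)+Ce^{-cM\eta^2}.
$$

*If $\mathcal E$ is scale invariant, then also $P(\mathcal E)\le CP_0(\mathcal E)$.*

**Proof.** The likelihood ratio of the standardized absolute returns $e_j$ is $\prod_j\cosh(\delta_je_j)e^{-\delta_j^2/2}$. Under either law, its logarithm is a sum of independent terms with means $O(M^{-2})$ and absolute values at most $\Lambda(1+e_j^2)/(2M)$. Bernstein's inequality gives the first claim.

The ratio is at most $\exp\{\Lambda\sum e_j^2/(2M)\}$. Under $P_0$ this variable has bounded mean and is independent of scale invariant events. $\blacksquare$

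When $x=o(\sqrt M)$, choose $\eta\to0$ with $M\eta^2/(1+x^2)\to\infty$. Lemma 4 then reduces both propositions to zero drift in that range.

### 5.2 Proof of Proposition 1

Take the drift to be zero and put $D=RV-BV$.

**Step 1: moments.** Let $u=\sqrt{\pi/2}\,|\varepsilon|-1$ and $v=\varepsilon^2-1-2u$. Up to boundary terms,

$$
\sum_j\Big(\varepsilon_j^2-\frac\pi2|\varepsilon_j\varepsilon_{j+1}|\Big)=\sum_j(v_j-u_ju_{j+1}).
$$

The normal absolute moments give

$$
Eu^2=\frac\pi2-1,\quad Eu^3=2-\frac\pi2,\quad Euv=3-\pi,\quad Ev^2=Eu^2v=2\pi-6,\quad Ev^3=16\pi-50 .
$$

The variance per term is therefore $Ev^2+(Eu^2)^2=A$. The third cumulant per term is

$$
Ev^3-6(Euv)^2+6\,Eu^2\,Eu^2v-(Eu^3)^2=\kappa .
$$

On a flat day, counting overlaps shows that $M$ times the covariances of $(RV,RV)$, $(RV,BV)$, $(RV,TP)$ and $(BV,TP)$ tend to $2$, $2$, $4$ and $2(\chi-1)+2(\chi^2-1)$.

On a regular day, each local moment is a Lipschitz function of a few neighboring $\sigma_j$. Since $\sum|\sigma_{j+1}-\sigma_j|\le\sqrt{\Lambda M}$,

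$$
M\operatorname{Var}D=As_2+O(M^{-1/2}),\qquad M^2E(D-ED)^3=\kappa s_3+o(1).
$$

Also $ED=O(1/M)$, because

$$
2\sum\sigma_j\sigma_{j+1}=2M-\sigma_1^2-\sigma_M^2-\sum(\sigma_{j+1}-\sigma_j)^2 .
$$

Define

$$
U_1=RV-1,\qquad U_2=TP-s_2(1-\tau HD/A).
$$

The same calculations give $EU_k=O(M^{-1/2})$, $M\operatorname{Var}U_k=O(1)$ and $M\operatorname{Cov}(D,U_k)\to0$.

For bounded $x$, Lemma 2 and Slutsky's theorem now prove the proposition. Passing to subsequences, I may assume $x\to\infty$. Then $d\to0$ and $M^{-1/2}=o(d)$.

**Step 2: negligible events.** Put $\theta=d/(As_2)$, so that $\theta Md=x^2$. Choose $c_1>0$ with $c_1M\operatorname{Var}U_k\le A$ for $k=1,2$. Fix $a,e\ge0$ and $U\in\{U_1,-U_1,-U_2\}$.

Lemma 3 applies to $M(aD+c_1eU)$ after centering, because $TP$ enters with a nonpositive coefficient. Chernoff's inequality gives

$$
P\{aD+c_1eU\ge(a^2+c_1e^2)d\}\le\exp\{-(a^2+c_1e^2-o(1))x^2/2\}.\tag{2}
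$$

Call an event *negligible* if its probability is eventually at most $e^{-(1/2+c)x^2}$ for some fixed $c>0$.

Fix a small $\eta>0$, and choose $a\in(1-\eta,1)$ with $a^2+c_1\eta^2>1$. For a large fixed $K$, (2) shows that these events are negligible:

$$
\{D>(1+\eta)d\},\qquad\{U>Kd\},\qquad\{D\ge ad,\ U>\eta d\}.\tag{3}
$$

**Step 3: reduction to $D$.** The event $Z_\rho\ge x$ is

$$
BV\,g_\rho(1+D/BV)\ge d\sqrt{\max(BV^2,TP)/s_2}.\tag{4}
$$

Suppose $|D-d|\le\eta d$ and $|U_1|\le\eta d$. Since $BV=1+U_1-D$, we have $BV^2=1-2d+O(\eta d)$. The left side of (4) is $D\{1+(\rho-1)d/2+O(\eta d)\}$. By the definition of $\omega$,

$$
\max\{(1-2d)/s_2,\ 1-\tau Hd/A\}=1-\omega d .
$$

For a suitable $C$ that does not depend on $\eta$, put

$$
d_\pm=d\{1-(\rho-1+\omega\mp C\eta)d/2\}.
$$

Under the two suppositions above,

$$
\begin{aligned}
U_2\ge-\eta d\ \text{ and }\ Z_\rho\ge x&\ \Longrightarrow\ D\ge d_-,\\
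U_2\le\eta d\ \text{ and }\ D\ge d_+&\ \Longrightarrow\ Z_\rho\ge x .
\end{aligned}\tag{5}
$$

Apply Lemma 2 to $M(D-ED)$. The standardized threshold is $y=x\{1-(\rho-1+\omega+O(\eta))d/2\}$, and the cubic term is $(1+o(1))x^2d\,\kappa H/(6A^2)$. Hence

$$
\log\frac{P(D\ge d_\pm)}{\bar\Phi(x)}=(\rho-\rho_c+O(\eta))\frac{x^2d}{2}+o(1).\tag{6}
$$

These probabilities are $e^{-(1/2+o(1))x^2}$, so negligible events can be ignored in comparison with them.

**Step 4: upper bound.** Outside the first two types of event in (3), inequality (4) forces $D\ge d(1-O(d))\ge ad$. Outside the third type as well, the first line of (5) applies. Now use (6) and let $\eta\downarrow0$.

**Step 5: lower bound.** Let $x=O(M^{1/6})$, so that $\theta=O(M^{-1/3})$. By (3), (5) and (6), it suffices to prove

$$
P(D\ge d_+,\ U_2>\eta d)=o(\bar\Phi(x)).
$$

In $TP$, replace each $|\varepsilon_j|$ by $\min(|\varepsilon_j|,M^{1/20})$. The moments in Step 1 change by less than any power of $1/M$, and the summands of $M\cdot TP$ become $O(M^{1/5})$. Lemma 3 therefore gives (2) and (3) for the truncated version of $+U_2$.

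It remains to bound $P(D\ge d_+,\ |\varepsilon_j|>M^{1/20})$. Let $D^{(j)}$ be $D$ with $r_j$ set to zero. It is independent of $\varepsilon_j$, and $MD\le\Lambda\varepsilon_j^2+MD^{(j)}$. Lemma 2 gives $\log Ee^{\theta MD^{(j)}}=x^2/2+O(1)$, while $\theta Md_+=x^2+O(1)$. The probability is thus at most

$$
Ce^{-x^2/2}E\big[e^{\theta\Lambda\varepsilon^2};\,|\varepsilon|>M^{1/20}\big]\le Ce^{-x^2/2-M^{1/10}/4}.
$$

Its sum over $j$ is $o(\bar\Phi(x))$. $\blacksquare$

### 5.3 An Eigenvalue Bound

For $0<t\le1/3$, let $\mathcal K_t$ be the integral operator on $L^2$ of the law of $|\varepsilon|$ with kernel

$$
\exp\{t(y^2+z^2-\pi yz)/2\}.
$$

It is self-adjoint and Hilbert–Schmidt. Since the kernel is positive, its norm $\lambda$ is an eigenvalue.

**Lemma 5.** *For $0<t\le1/3$,*

$$
\log\lambda\le\Psi(t):=\frac A2t^2+\frac\kappa6t^3+\frac12t^4+t^5 .
$$

**Proof.** Let $T_k=\operatorname{tr}\mathcal K_t^k$. The squares of the other eigenvalues sum to $T_2-\lambda^2$. Therefore

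$$
\lambda^3\le T_3+(T_2-\lambda^2)^{3/2}.\tag{7}
$$

Both traces are Gaussian integrals over a cycle. With $\beta=\pi t/(2-4t)$,

$$
T_2=\frac{2}{\pi(1-2t)}\int_0^{\pi/2}\frac{d\varphi}{1+2\beta\sin\varphi},\qquad
T_3=\frac{1-\frac6\pi\arcsin\frac{\beta}{1+\beta}}{(1-2t)^{3/2}(1-\beta)\sqrt{1+2\beta}} .
$$

The first formula uses polar coordinates. The second uses the orthant probability $\frac18+\frac{3}{4\pi}\arcsin r$ of three normals with common correlation $r=-\beta/(1+\beta)$. This derivation applies for $\beta<1$, and the formula extends to all $\beta>0$ by analyticity. At $t=1/3$,

$$
T_2=\frac{6\operatorname{arccosh}\pi}{\pi\sqrt{\pi^2-1}}\approx1.161700,\qquad T_3\approx1.142596 .
$$

For the Taylor coefficients, integrate out the radius to get $T_k=E\{1-2t(1-X_k)\}^{-k/2}$. Here $X_k$ is $\pi/2$ times the cyclic sum of $|\varepsilon_j\varepsilon_{j+1}|$, divided by $\sum_{j\le k}\varepsilon_j^2$. The first four moments are

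$$
X_2:\ \ 1,\ \frac{\pi^2}{8},\ \frac{\pi^2}{6},\ \frac{3\pi^4}{128};\qquad
X_3:\ \ 1,\ \frac{\pi^2+4\pi}{20},\ \frac{\pi^3+16\pi^2}{140},\ \frac{9\pi^4+64\pi^3}{1680}.
$$

With $\nu=\pi/2-1$, it follows that

$$
\begin{aligned}
T_2&=1+(A+\nu^2)t^2+(5\pi^2/3-16)t^3+t^4R_2(t),\\
T_3&=1+\tfrac32At^2+(\kappa/2-\nu^3)t^3+t^4R_3(t).
\end{aligned}
$$

To four decimals, the remainders take these values.

| | $t=0$ | $t=1/3$ |
|---|---|---|
| $R_2$ | 1.6879 | 3.3364 |
| $R_3$ | 1.4217 | 2.4905 |

Each trace is a moment generating function $Ee^{tY}$. Its remainder is $\frac16E[Y^4\int_0^1(1-s)^3e^{stY}ds]$, which is convex in $t$. Thus, on $[0,1/3]$,

$$
R_2(t)\le1.688+4.95t,\qquad R_3(t)\le1.422+3.21t .
$$

Suppose $\lambda>e^{\Psi}$. Then $T_2-\lambda^2\le T_2-1-2\Psi\le t^2(\nu^2+z)$, where $z=0.14t+1.672t^2\le0.7t$. Moreover,

$$
(\nu^2+z)^{3/2}\le\nu^3+\frac32\nu z+\frac{3z^2}{8\nu}\le\nu^3+0.12t+1.76t^2 .
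$$

So (7) gives

$$
\lambda^3\le1+\tfrac32At^2+\tfrac12\kappa t^3+(1.542+4.97t)t^4 .
$$

On the other hand,

$$
\lambda^3>1+3\Psi+\tfrac92\Psi^2\ge1+\tfrac32At^2+\tfrac12\kappa t^3+(1.917+3.425t+1.478t^2)t^4 .
$$

Together these require $0.375-1.545t+1.478t^2<0$. This quadratic decreases on $[0,1/3]$ and exceeds $0.02$ at $1/3$, a contradiction. $\blacksquare$

### 5.4 Proof of Proposition 2

By monotonicity, take $\rho=\rho^*=-1-2h$, where $h=\kappa/(6A^2)\approx0.4183$. First let the drift be zero. Write

$$
N=\sum_{j\le M}\varepsilon_j^2,\qquad Q=\frac\pi2\sum_{j<M}|\varepsilon_j\varepsilon_{j+1}|,\qquad d=x\sqrt{A/M}.
$$

**Step 1: a linear event.** Since $1<-\rho^*<2$, Taylor's theorem gives

$$
g_{\rho^*}\Big(\frac1{1-y}\Big)\le y-hy^2,\qquad0\le y<1 .
$$

The right side is increasing. If $d\ge1-h$, the event $Z_{\rho^*}\ge x$ is empty. Otherwise define $w\in(0,1)$ by $w-hw^2=d$. Then $Z_{\rho^*}\ge x$ implies $1-BV/RV\ge w$, and hence

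$$
S_w:=(1-w)N-Q\ge0 .
$$

**Step 2: the Chernoff bound.** For $0<t\le1/3$, put $\theta=t/(1-2tw)$ and $\phi(y)=e^{ty^2/2}$. Rescaling the Gaussian integral gives

$$
Ee^{\theta S_w}=(1-2tw)^{M/2}Ee^{t(N-Q)}=(1-2tw)^{M/2}\langle\phi,\mathcal K_t^{M-1}\phi\rangle .
$$

Since $\|\phi\|^2=(1-2t)^{-1/2}$, Lemma 5 yields

$$
Ee^{\theta S_w}\le(1-2t)^{-1/2}\exp\{-x^2/2-MG(t,w)\},\tag{8}
$$

where

$$
G(t,w)=-\frac12\log(1-2tw)-\Psi(t)-\frac{(w-hw^2)^2}{2A}.
$$

**Step 3: the choice of $t$.** If $w\le4A/9$, define $t\le1/3$ by $w=At(1+t)$. Use $-\frac12\log(1-2tw)\ge tw+t^2w^2$. The quadratic and cubic terms cancel exactly, leaving

$$
\frac{G}{t^4}\ge-\frac A2+\frac\kappa6(3+3t+t^2)+A^2(1+t)^2-\frac{\kappa^2}{72A}(1+t)^4-\frac12-t .
$$

Since $(1+t)^4\le1+6.5t$, the right side is at least $0.012+0.07t$.

If $w>4A/9$, keep $t=1/3$. The maximum of $s(1-s)(1-2s)$ on $[0,1/2]$ is $1/(6\sqrt3)$, so

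$$
\frac{\partial G}{\partial w}=\frac1{3-2w}-\frac{w(1-hw)(1-2hw)}{A}\ge0.4-\frac1{6\sqrt3\,hA}>0.02 .
$$

In both cases $w/3\le t\le w/A$ and $G\ge0.012t^4\ge10^{-4}d^4$. Thus (8) gives

$$
P(Z_{\rho^*}\ge x)\le P(S_w\ge0)\le\inf_{\theta\ge0}Ee^{\theta S_w}\le(1-2t)^{-1/2}e^{-x^2/2-10^{-4}Md^4}.\tag{9}
$$

This proves the finite-sample bound.

**Step 4: comparison with $\bar\Phi$.** By a subsequence argument, only two cases need to be considered.

If $x_0\le x=o(\sqrt M)$, then $w\sim d$ and $t\to0$. The sum $S_w$ has mean $1-Mw$ and variance $(A+o(1))M$. The first equality of Lemma 2 applies with $y=x(1+o(1))$. Together with (9), it gives $P(S_w\ge0)\le(1+o(1))\bar\Phi(x)$. Lemma 4 restores the drift.

If $x/\sqrt M$ is bounded away from zero, only $x=O(\sqrt M)$ matters, and (9) is $o(\bar\Phi(x))$. The last statement of Lemma 4 restores the drift. $\blacksquare$

### 5.5 Proof of Theorem 2

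Under Condition 2, $s_k\to\int f^k$. If $f\equiv1$, then $\omega=2$, because $\tau/A>2$. Otherwise $\int f^2>1$, so $\omega=\tau H/A$ for large $M$ whenever $d\to0$. In both cases $\rho_c\to\rho^*(f)$.

The BH cutoffs lie between $x_0$ and $x_m=\bar\Phi^{-1}(\gamma/m)\sim\sqrt{2\log m}$. Part (i) follows from Proposition 1 and Lemma 1.

For part (ii), put

$$
B=\tfrac12\big(\rho-\rho^*(f)\big)\sqrt{A\textstyle\int f^2}>0 .
$$

Suppose first that $\ell<\infty$, and let $\gamma'=\gamma\exp\{B(2\ell)^{3/2}\}$. Proposition 1 and Lemma 1 give $\limsup\mathrm{FDR}^*\le\min(1,\gamma')$.

When there are no jumps, the FDR equals $P(R\ge1)$. For each fixed $k$, the equality case of Proposition 1 gives $mP(p_i\le\gamma k/m)\to\gamma'k$, uniformly in $i$. The counts of p-values below the first $K$ cutoffs therefore converge jointly to $\Pi(1),\dots,\Pi(K)$, where $\Pi$ is a Poisson process of rate $\gamma'$. The ballot theorem (Takács, 1967) states that

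$$
P\{\Pi(k)<k\text{ for all integers }k\ge1\}=\max(1-\gamma',0).
$$

Letting $K\to\infty$ gives $\liminf P(R\ge1)\ge\min(1,\gamma')$.

Now let $\ell=\infty$, again with no jumps. Fix $K$ with $\gamma e^{BK^3}>2$, and put $q=\bar\Phi(KM^{1/6})$. Then $mq\to\infty$. By Proposition 1, the expected number of p-values at most $q$ eventually exceeds $2mq/\gamma$. By Chebyshev's inequality, their number is at least $k=\lceil mq/\gamma\rceil$ with probability tending to one. Since $q\le\gamma k/m$, it follows that $P(R\ge1)\to1$. $\blacksquare$

### 5.6 Proof of Theorem 1

For $\rho\le\rho^*$, Proposition 2 and Lemma 1 give the upper bound $\gamma+o(1)$ uniformly in $m$. A single jump-free day attains it in the limit, by Proposition 1. For $\rho>\rho^*$, apply Theorem 2(ii) with $\ell=\infty$. $\blacksquare$

### 5.7 Proof of Theorem 3

Put $\rho_0=-c_*\Lambda$. Every $\Lambda$-regular day has $\rho_c\ge1-c_*H\ge\rho_0+1$. By Proposition 1, uniformly over jump-free regular days,

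$$
P(Z_{\rho_0}\ge x)\le(1+o(1))\bar\Phi(x),\qquad x_0\le x\le M^{1/4}.
$$

There is also $\eta_0\in(0,\Lambda^{-1/2})$ such that, for large $M$ and all such days,

$$
P(Z_{\rho_0}\ge x)\le\bar\Phi(x),\qquad M^{1/4}\le x\le\eta_0\sqrt M .
$$

Otherwise there would be a sequence of violations with $x=o(\sqrt M)$ and $x^2d\to\infty$, contradicting (1).

Set $\rho_\Lambda=\min\{\rho_0,-1/(\eta_0\sqrt A)\}$. For $\rho\le\rho_\Lambda$ we have $Z_\rho\le Z_{\rho_0}$ and $Z_\rho<\eta_0\sqrt M$. Hence $C_i\le1+o(1)$ on jump-free regular days, and $C_i\le1/\bar\Phi(\eta_0\sqrt M)$ on all days. Taking expectations over $(\mu,\sigma,J)$ in Lemma 1 gives, for every $m$,

$$
\mathrm{FDR}\le\gamma\Big\{1+o(1)+\frac{\Lambda e^{-M/\Lambda}}{\bar\Phi(\eta_0\sqrt M)}\Big\}=\gamma+o(1).
$$

In particular, $\rho_M\to-\infty$ suffices for every $\Lambda$.

Conversely, suppose $\rho_M\ge\rho_1$ along a subsequence. Add to a constant function a smooth bump of height $n$ and width $n^{-2}$, and normalize. The resulting pattern has $\int f^3/(\int f^2)^2$ of order $n$, so $\rho^*(f)<\rho_1$ for a large fixed $n$. With no jumps, the FDR is nondecreasing in the exponent. Theorem 2(ii) then shows that its supremum over $m$ tends to one along the subsequence. $\blacksquare$
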